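\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{o_P(1)}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Optimal Implicit Bias in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An over-parameterized linear model fits its training data in infinitely many ways, and a convex potential selects one of them. For Gaussian data, Varma and Hassibi computed the limiting generalization error of the selected interpolator, bounded it below through a Fisher information, and found a potential that attains the bound under a log-concavity condition. We give a short proof of all three results. The limiting error comes from applying Gordon's escape theorem to a random subspace and to its orthogonal complement, with no auxiliary min--max problem. The lower bound comes from Chebyshev's association inequality and Cauchy--Schwarz. The optimal potential is convex because it is a supremum of translates of a convex function. We also show that the equation defining the lower bound can have several solutions, and that the bound holds for all of them.
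\end{abstract}

\section{Introduction}

When a linear model has more parameters than data points, the training loss does not determine the learned weights. The training algorithm makes the remaining choice, which is called its \emph{implicit bias}. For mirror descent started at the minimizer of its potential $\Psi$, the choice is \cite{GLSS,AH}
\begin{equation}\label{eq:est}
\hat{\bm\beta}\in\argmin_{\bm\beta\in\R^n}\Psi(\bm\beta)\quad\text{s.t.}\quad \bm X\bm\beta=\bm y .
\end{equation}
Varma and Hassibi \cite{VH} identified the separable convex potential for which $\hat{\bm\beta}$ generalizes best. They use the convex Gaussian min--max theorem (CGMT) to replace \eqref{eq:est} by an auxiliary problem, reduce that to a scalar saddle-point problem, pass to the limit, and differentiate to obtain two equations. Their lower bound and optimal potential are then derived from these equations. We ask:
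\[
\text{\emph{Can the two equations be used directly to locate the interpolator?}}
\]
They can. Once the noise is treated as one more coordinate, the equations say that a proximal map splits a Gaussian vector into two orthogonal pieces, which carry fractions $\delta$ and $1-\delta$ of its squared length. Here $\delta$ is the number of data points per parameter. The same two fractions appear in Gordon's escape theorem for the kernel and the row space of the data. This forces near-equality in Cauchy--Schwarz and so determines a direction. The extra coordinate then determines a length, whose square is the generalization error.

\subsection{Notation}
Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm. For a function $f$ on a Euclidean space and $t>0$, the Moreau envelope is $\mathcal M_f(y;t):=\inf_x\{f(x)+\|x-y\|^2/(2t)\}$. If $f$ is closed, proper and convex, $\prox_f(y;t)$ is the minimizing point, $\mathcal M'_f$ is the derivative in $y$, and $\partial f$ is the subdifferential. We write $\op$ for a random variable that tends to zero in probability, and w.h.p.\ for ``with probability tending to one''.

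\section{Problem Setup}

We observe $\bm X\in\R^{m\times n}$ and $\bm y=\bm X\bm\beta^*+\bm z$, under the assumptions of \cite{VH}.

\begin{assumption}[Proportional limit]\label{a1}
$m,n\to\infty$ with $m/n\to\delta\in(0,1)$.
\end{assumption}

\begin{assumption}[Gaussian data]\label{a2}
$\bm X=\bm G\bm\Sigma^{1/2}/\sqrt n$ and $\bm z=\sigma\bm\zeta$ with $\sigma\ge0$. The entries of $\bm G$ and $\bm\zeta$ are i.i.d.\ $\mathcal N(0,1)$ and independent of $(\bm\Sigma,\bm\beta^*)$.
\end{assumption}

\begin{assumption}[Signal and spectrum]\label{a3}
$\bm\Sigma=\mathrm{diag}(\lambda_1^2,\dots,\lambda_n^2)$, and the pairs $(\lambda_i,\beta_i^*)$ are i.i.d.\ copies of $(\Lambda,B)$, where $\Lambda>0$ is bounded and $0<\E B^2<\infty$.
\end{assumption}

The generalization error is
\[
r(\bm\beta)=\sigma^2+\tfrac1n\|\bm\Sigma^{1/2}(\bm\beta-\bm\beta^*)\|^2 .
\]
The class $\mathcal C$ consists of the potentials $\Psi(\bm\beta)=\sum_i\psi(\beta_i,\lambda_i)$ with $\psi$ measurable and each $\psi(\cdot,\lambda):\R\to\R$ convex and coercive. When $\sigma=0$ the optimal potential can take the value $+\infty$, so in that case we also admit closed proper convex coercive functions.

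\subsection{Contributions}
We prove Theorems 3.1, 3.4 and 3.6 of \cite{VH} without using any result of that paper. Apart from elementary probability and convexity, we need only Gordon's escape theorem and the Gaussian Poincar\'e inequality.
\begin{itemize}
\item \textbf{The error, without a min--max problem.} The proof of Theorem \ref{thm:PA} has no Lagrangian, minimax exchange, uniform convergence of scalar objectives or perturbed auxiliary problem. It does not need the boundedness of the solution that is assumed in \cite[Appendix B.1]{VH}.
\item \textbf{The lower bound, in one chain of inequalities.} The chain \eqref{eq:chain} replaces the study of how Fisher information varies with the noise level. It also repairs a step of the original argument (Remark \ref{rem:roots}).
\item \textbf{The optimal potential, from one formula.} Both its convexity and its proximal map are read off from \eqref{eq:sup}. We use neither derivatives of conjugates nor an inversion theorem for Moreau envelopes.
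\end{itemize}

\subsection{Related Work}
The statements proved here, including the formula for the optimal potential, are due to Varma and Hassibi \cite{VH}. Theirs is the only earlier proof we know. It follows the CGMT method of \cite{StoL,TOH,TAH}, in which merging the noise with the Gaussian matrix is a standard step. Han \cite{Han} also uses the min--max theorem, to obtain the exact risk of constrained least squares. Bellec and Koriyama \cite{BK} relate systems of this type to convex programs in Hilbert space, in order to prove that solutions exist.

The escape theorem is due to Gordon \cite{Gor}. It is a one-sided bound on the probability that a random subspace meets a fixed set. That duality makes it sharp for convex cones is known from \cite{StoM,ALMT}, where the question is whether an intersection occurs. We use the same duality at a median of the optimal value, and thereby locate the minimizer without computing that value.

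Applying Cauchy--Schwarz against a score, and inverting a Moreau envelope to reach equality, are ideas from \cite{BBEY,AG,TPT} that are also used in \cite{VH}. We keep the Cauchy--Schwarz step and add a comparison between noise levels. Celentano and Montanari \cite{CM} proved a lower bound given by a largest fixed point for penalized least squares. The supremum in \eqref{eq:sup} is the deconvolution of convex analysis; see \cite{HP}.

\section{Main Results}

We first put the equations of \cite{VH} in a shorter form and then state the three theorems.

\subsection{System of Non-Linear Equations}
Let $H\sim\mathcal N(0,1)$ be independent of $(\Lambda,B)$, and let $V_\alpha:=B+\frac{\alpha}{\sqrt\delta\Lambda}H$. The system, in the unknowns $\alpha,u>0$, is
\begin{equation}\label{eq:sys0}
\begin{aligned}
\E\Big[\tfrac H\Lambda\,\mathcal M'_{\psi(\cdot,\Lambda)}\big(V_\alpha;\tfrac{\alpha}{u\sqrt\delta\Lambda^2}\big)\Big]&=u(1-\delta),\\
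\E\Big[\tfrac1{\Lambda^2}\,\mathcal M'_{\psi(\cdot,\Lambda)}\big(V_\alpha;\tfrac{\alpha}{u\sqrt\delta\Lambda^2}\big)^2\Big]&=u^2(1-\delta)-\frac{\delta\sigma^2u^2}{\alpha^2}.
\end{aligned}
\end{equation}
Throughout we use the variables
\[
\tau:=\alpha/\sqrt\delta,\qquad t:=\tau/u,\qquad \Theta:=\Lambda B,\qquad Y_\tau:=\Theta+\tau H=\Lambda V_\alpha,\qquad f_\lambda(x):=\psi(x/\lambda,\lambda),
\]
and the residual $S=S_{\tau,t}:=Y_\tau-\prox_{f_\Lambda}(Y_\tau;t)$. Since $\mathcal M'_f(y;t)=(y-\prox_f(y;t))/t$, the quantity $\mathcal M'/\Lambda$ in \eqref{eq:sys0} equals $S/t$. So \eqref{eq:sys0} is equivalent to
\begin{equation}\label{eq:sys}
\E[HS]=(1-\delta)\tau,\qquad \E S^2=(1-\delta)\tau^2-\sigma^2 .
\end{equation}

\subsection{Precise Asymptotics}

\begin{theorem}[Limiting error]\label{thm:PA}
Under Assumptions \ref{a1}--\ref{a3}, let $\Psi\in\mathcal C$ and let $(\alpha_\psi,u_\psi)$ solve \eqref{eq:sys0}. If $\sigma=0$, suppose that this solution is unique. Then $r(\hat{\bm\beta})\to\alpha_\psi^2$ in probability, for any choice of minimizer in \eqref{eq:est}.
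\end{theorem}

The proof is in Appendix \ref{app:PA}. Existence of a solution is a hypothesis, as in \cite[Theorem 3.1]{VH}, where uniqueness is assumed for every $\sigma$.

\subsection{Fundamental Limits}
Let $P_{V_\alpha}(v|\lambda)$ be the density of $V_\alpha$ given $\Lambda=\lambda$, and define the weighted Fisher information
\[
\mathcal I_\Lambda(V_\alpha):=\E\big[\Lambda^{-2}\,(\partial_v\log P_{V_\alpha})(V_\alpha|\Lambda)^2\big].
\]

\begin{theorem}[Lower bound]\label{thm:LB}
Under Assumptions \ref{a1}--\ref{a3}, let $\alpha_*>0$ be any solution of
\begin{equation}\label{eq:root0}
\alpha^2=\frac{\delta\sigma^2}{1-\delta}+\frac{\delta(1-\delta)}{\mathcal I_\Lambda(V_\alpha)} .
\end{equation}
Then $\alpha_\psi\ge\alpha_*$ for every $\Psi\in\mathcal C$ and every solution $(\alpha_\psi,u_\psi)$ of \eqref{eq:sys0}. If $\sigma>0$, then \eqref{eq:root0} has a solution.
\end{theorem}

\begin{remark}[Several solutions]\label{rem:roots}
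In \cite{VH}, $\alpha_*$ is said to be unique, on the ground that $\alpha^2\mathcal I_\Lambda(V_\alpha)$ increases with $\alpha$. This monotonicity can fail, and Appendix \ref{app:ex} gives an example with at least three solutions. Theorem \ref{thm:LB} is the original statement whenever the solution is unique. Otherwise it holds even for the largest solution.
\end{remark}

\subsection{Optimal Implicit Bias}

\begin{theorem}[Optimal potential]\label{thm:opt}
Under Assumptions \ref{a1}--\ref{a3}, let $\alpha_*>0$ solve \eqref{eq:root0}, and suppose that $P_{V_{\alpha_*}}(\cdot|\lambda)$ is log-concave for each $\lambda$. Put
\[
\psi_*(v,\lambda):=-\mathcal M_{\log P_{V_{\alpha_*}}(\cdot|\lambda)}\Big(v;\frac{\alpha_*^2(1-\delta)-\delta\sigma^2}{\delta(1-\delta)\lambda^2}\Big).
\]
Then the corresponding potential $\Psi_*$ belongs to $\mathcal C$, its system \eqref{eq:sys0} has a solution with $\alpha=\alpha_*$, and its interpolator satisfies $r(\hat{\bm\beta})\to\alpha_*^2$ in probability.
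\end{theorem}

Thus $\Psi_*$ attains the lower bound. Theorems \ref{thm:LB} and \ref{thm:opt} are proved in Appendix \ref{app:FL}.

\section{Conclusion}
All three results follow from reading \eqref{eq:sys} as a statement about lengths and angles. It determines the error through near-equality in Cauchy--Schwarz. It gives the lower bound because the residual $S$ cannot be better aligned with $H$ than the conditional mean of $H$ is. The optimal potential is the one whose residual is proportional to that conditional mean. Without log-concavity the bound remains valid, but this argument does not identify the best potential.

\begin{thebibliography}{99}
\bibitem{AG} M.~Advani and S.~Ganguli. Statistical mechanics of optimal convex inference in high dimensions. \emph{Phys. Rev. X} 6, 2016.
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~McCoy and J.~Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 2014.
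\bibitem{AH} N.~Azizan and B.~Hassibi. Stochastic gradient/mirror descent: minimax optimality and implicit regularization. \emph{ICLR}, 2019.
\bibitem{BBEY} D.~Bean, P.~Bickel, N.~El Karoui and B.~Yu. Optimal M-estimation in high-dimensional regression. \emph{PNAS} 110, 2013.
\bibitem{BK} P.~Bellec and T.~Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
\bibitem{CM} M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50, 2022.
\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{Gor} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317, Springer, 1988.
\bibitem{GLSS} S.~Gunasekar, J.~Lee, D.~Soudry and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. \emph{ICML}, 2018.
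\bibitem{Han} Q.~Han. Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions. arXiv:2201.08435.
\bibitem{HP} J.-B.~Hiriart-Urruty and Ph.~Plazanet. Moreau's decomposition theorem revisited. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 6, 1989.
\bibitem{StoL} M.~Stojnic. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.
\bibitem{StoM} M.~Stojnic. Meshes that trap random subspaces. arXiv:1304.0003.
\bibitem{TPT} H.~Taheri, R.~Pedarsani and C.~Thrampoulidis. Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. \emph{AISTATS}, 2021.
\bibitem{TAH} C.~Thrampoulidis, E.~Abbasi and B.~Hassibi. Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem{TOH} C.~Thrampoulidis, S.~Oymak and B.~Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
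\bibitem{VH} K.~N.~Varma and B.~Hassibi. Optimal implicit bias in linear regression. arXiv:2506.17187, 2025.
\end{thebibliography}

\appendix

\section{Useful Facts}

\subsection{Proximal maps}
For $f$ closed, proper and convex, the optimality condition for the proximal map is
\begin{equation}\label{eq:prox}
x=\prox_f(y;t)\iff (y-x)/t\in\partial f(x).
\end{equation}
The map is $1$-Lipschitz in $y$. In one dimension, $y-\prox_f(y;t)$ is therefore continuous and nondecreasing in $y$.

\subsection{Escape through a mesh}
Let $\bm M\in\R^{d\times N}$ and $\bm h\in\R^N$ have i.i.d.\ $\mathcal N(0,1)$ entries. For a subset $T$ of the unit sphere, let $\omega(T):=\E\sup_{\bm v\in T}\ip{\bm h}{\bm v}$. Gordon's theorem \cite{Gor}, \cite[Theorem 9.21]{FR} gives, for $\xi>0$,
\begin{equation}\label{eq:gordon}
\Pp\Big(\inf_{\bm v\in T}\|\bm M\bm v\|\le \frac d{\sqrt{d+1}}-\omega(T)-\xi\Big)\le e^{-\xi^2/2}.
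\end{equation}

\begin{proposition}\label{prop:escape}
Let $L_n$ be a uniformly random subspace of $\R^{n+1}$ of codimension $d_n$, where $d_n/n\to\gamma>0$. Let $T_n$ be a deterministic compact subset of the unit sphere that $L_n$ meets with probability at least a fixed $p>0$. Then $\max_{\bm v\in T_n}\ip{\bm h}{\bm v}/\sqrt n\ge\sqrt\gamma-\op$.
\end{proposition}

\begin{proof}
Realize $L_n$ as $\ker\bm M$. Then \eqref{eq:gordon} gives $\omega(T_n)\ge d_n/\sqrt{d_n+1}-\sqrt{2\log(1/p)}$. The maximum is a $1$-Lipschitz function of $\bm h$, so its variance is at most $1$ by the Gaussian Poincar\'e inequality.
\end{proof}

\subsection{Fisher information}
Write the density of $Y_\tau$ given $\Lambda=\lambda$ as $\exp(-\ell_{\tau,\lambda})$, so that $P_{V_\alpha}(v|\lambda)=\lambda\exp(-\ell_{\tau,\lambda}(\lambda v))$. Differentiating the Gaussian convolution gives Tweedie's formula
\begin{equation}\label{eq:tweedie}
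\bar H_\tau:=\E[H\mid Y_\tau,\Lambda]=\tau\,\ell'_{\tau,\Lambda}(Y_\tau).
\end{equation}
Define
\[
j(\tau):=\E\bar H_\tau^2=\tau^2\,\mathcal I_\Lambda(V_\alpha),\qquad k(\tau):=1-\frac{\sigma^2}{(1-\delta)\tau^2}.
\]
The second equation of \eqref{eq:sys} then reads $\E S^2=(1-\delta)\tau^2k(\tau)$, and \eqref{eq:root0} reads
\begin{equation}\label{eq:root}
k(\tau)\,j(\tau)=1-\delta .
\end{equation}

\section{Precise Asymptotics}\label{app:PA}

\subsection{Proof of Theorem \ref{thm:PA}}
Write $\alpha=\alpha_\psi$, let $(\tau,t)$ be the corresponding solution of \eqref{eq:sys}, and put $\rho:=\tau\sqrt{1-\delta}$. Fix $\epsilon\in(0,1)$. Let $H_0,H_1,\dots$ be new independent standard Gaussians. We condition on the sequence $(\lambda_i,\beta_i^*)_{i\ge1}$. By the strong law and Fubini's theorem, for almost every such sequence the finitely many i.i.d.\ averages used below converge almost surely to their means. By dominated convergence, it suffices to prove the theorem for these sequences.

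\paragraph{The noise as a coordinate.}
Index $\R^{n+1}$ by $0,\dots,n$, and set
\[
\bm w(\bm\beta):=\big(\sigma,\ \bm\Sigma^{1/2}(\bm\beta-\bm\beta^*)/\sqrt n\big),\qquad K:=\ker[-\bm\zeta,\ \bm G].
\]
Then $K$ is uniformly random of codimension $m$. We have $r(\bm\beta)=\|\bm w(\bm\beta)\|^2$, and $\bm X\bm\beta=\bm y$ exactly when $\bm w(\bm\beta)\in K$. So \eqref{eq:est} is the minimization over $K$ of the closed, convex and coercive function
\[
F(\bm w):=\frac tn\sum_{i=1}^n f_{\lambda_i}(\lambda_i\beta_i^*+\sqrt n\,w_i)\quad\text{if }w_0=\sigma,\qquad F(\bm w):=+\infty\quad\text{otherwise.}
\]

\paragraph{Splitting a Gaussian vector.}
Let
\[
\bm g:=\tau(H_0,\dots,H_n)/\sqrt n,\qquad \bm a:=\prox_F(\bm g;1),\qquad \bm s:=\bm g-\bm a\in\partial F(\bm a).
\]
Here $a_0=\sigma$, and for $i\ge1$ the number $\sqrt n\,s_i$ is $S$ evaluated at $(\lambda_i,\beta_i^*,H_i)$. By \eqref{eq:sys}, $\|\bm s\|^2\to\sigma^2+\E S^2=\rho^2$ and $\ip{\bm g}{\bm s}\to\tau\E[HS]=\rho^2$. Since also $\|\bm g\|^2\to\tau^2=\alpha^2+\rho^2$,
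\begin{equation}\label{eq:split}
\|\bm a\|\to\alpha,\qquad\|\bm s\|\to\rho,\qquad\ip{\bm a}{\bm s}\to0 .
\end{equation}

\paragraph{Two applications of the escape theorem.}
Call $\bm w$ \emph{bad} if $|\|\bm w\|-\alpha|\ge\epsilon\alpha$. Let $\mu:=\min_KF$, and let $\mathcal E$ be the event that $F(\bm w)=\mu$ for some bad $\bm w\in K$. This includes the event $\mu=\infty$, which is null when $\sigma>0$. We must show that $\Pp(\mathcal E)\to0$.

Suppose instead that $\Pp(\mathcal E)\ge2p>0$ along a subsequence. Let the deterministic level $c=c_n\in(-\infty,\infty]$ be a median of $\mu$ given $\mathcal E$, and define
\[
W:=\{\bm w\text{ bad}: F(\bm w)\le c\},\qquad
U:=\{\bm v:\|\bm v\|=1,\ \ip{\bm v}{\bm x}\le0\text{ whenever }F(\bm x)<c\}.
\]
With probability at least $p$, $\mathcal E$ occurs and $\mu\le c$, so $K$ meets $W$. With probability at least $p$, we have $\mu\ge c$, so $K$ is disjoint from the convex set $\{F<c\}$. A separating hyperplane then shows that $K^\perp$ meets $U$.

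Apply Proposition \ref{prop:escape} to $K$ and the radial projection of $W$, and to $K^\perp$ and $U$. This gives $\bm w\in W$ and $\bm v\in U$, depending on $\bm g$, with
\begin{equation}\label{eq:two}
\ip{\bm g}{\bm w}\ge(\alpha-\op)\|\bm w\|,\qquad \ip{\bm g}{\bm v}\ge\rho-\op .
\end{equation}
(If $\bm 0\in W$, take $\bm w=\bm 0$. Otherwise $c<\infty$, and $W$ and its radial projection are compact.)

\paragraph{The key inequality.}
We claim that, uniformly in $\bm x$,
\begin{equation}\label{eq:key}
\ip{\bm s}{\bm x}\le\op\,(1+\|\bm x\|)\qquad\text{whenever $F(\bm x)$ is finite and at most $c$.}
\end{equation}
On the event $F(\bm a)\ge c$, the subgradient inequality gives $\ip{\bm s}{\bm x}\le\ip{\bm s}{\bm a}=\op$.

On the event $F(\bm a)<c$, we have $\ip{\bm v}{\bm a}\le0$, so $\ip{\bm s}{\bm v}\ge\ip{\bm g}{\bm v}\ge\rho-\op$. As $\|\bm s\|\to\rho$, it follows that $\|\bm s-\rho\bm v\|=\op$. Also $F<c$ on the segment $[\bm a,\bm x)$, so $\ip{\bm v}{\bm x}\le0$. Hence $\ip{\bm s}{\bm x}\le\|\bm s-\rho\bm v\|\,\|\bm x\|$, which proves \eqref{eq:key}.

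\paragraph{Conclusion for $\sigma>0$.}
Now $c$ is finite, so $w_0=\sigma$ and $\|\bm w\|\ge\sigma$. Subtracting \eqref{eq:key} at $\bm x=\bm w$ from the first inequality in \eqref{eq:two} gives $\ip{\bm a}{\bm w}\ge(\alpha-\op)\|\bm w\|$. As $\|\bm a\|\to\alpha$,
\[
\Big\|\bm a-\alpha\frac{\bm w}{\|\bm w\|}\Big\|=\op .
\]
The zeroth coordinate of this difference is $\sigma(1-\alpha/\|\bm w\|)$. So $\|\bm w\|\to\alpha$ in probability, which is impossible because $\bm w$ is bad. \qed

\subsection{The case \texorpdfstring{$\sigma=0$}{sigma=0}}\label{app:zero}
The argument through \eqref{eq:key} still applies, but the zeroth coordinate no longer fixes the length. We use instead that, as random variables,
\begin{equation}\label{eq:nd}
S_{\tau,t/2}\ne S_{\tau,t},\qquad S_{\kappa\tau,\kappa t}\ne\kappa S_{\tau,t}\quad\text{for all positive }\kappa\ne1 .
\end{equation}
Indeed, an almost sure equality would give a second solution of \eqref{eq:sys}. This is our only use of uniqueness.

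\paragraph{The level satisfies $c\le F(\bm a)+\op$.}
Let $\bm a':=\prox_F(\bm g;\frac12)$. By its definition, $F(\bm a')\le F(\bm a)+\|\bm s\|^2$. By \eqref{eq:prox}, $\bm s-2(\bm a'-\bm a)\in\partial F(\bm a')$, so monotonicity of $\partial F$ gives
\[
\ip{\bm s}{\bm a'-\bm a}\ge2\|\bm a'-\bm a\|^2 .
\]
In particular $\|\bm a'-\bm a\|\le\|\bm s\|/2$. Moreover $\|\bm a'-\bm a\|^2\to\E(S_{\tau,t/2}-S)^2>0$. For fixed $\nu\in(0,1)$, the point $\bm x=\bm a+\nu(\bm a'-\bm a)$ therefore violates the inequality in \eqref{eq:key} w.h.p. Hence $c<F(\bm x)\le F(\bm a)+\nu\|\bm s\|^2$ w.h.p., and $\nu$ is arbitrary.

\paragraph{Conclusion.}
Both $\bm x=\bm a$ and $\bm x=\bm w$ now satisfy
\[
F(\bm x)\le F(\bm a)+\op,\qquad\ip{\bm g}{\bm x}\ge(\alpha-\op)\|\bm x\|,
\]
and by convexity so does every point between them. Since $\bm w$ is bad, w.h.p.\ one such point $\bm x$ has norm $\kappa\alpha$ with $\kappa\in\{1-\epsilon,1+\epsilon\}$. The subgradient inequality gives $\ip{\bm s}{\bm x}\le\op$. Hence $\ip{\bm a}{\bm x}\ge\kappa\alpha^2-\op$, and so $\|\bm x-\kappa\bm a\|=\op$.

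Let $\bm b:=\kappa^{-1}\prox_F(\kappa\bm g;\kappa)$, so that $\bm g-\bm b\in\partial F(\kappa\bm b)$. Adding the subgradient inequalities at $\kappa\bm b$ and at $\bm a$,
\begin{align*}
\op\ge F(\bm x)-F(\bm a)&\ge\ip{\bm g-\bm b}{\bm x-\kappa\bm b}+\ip{\bm s}{\kappa\bm b-\bm a}\\
&=\kappa\|\bm a-\bm b\|^2+\ip{\bm a-\bm b}{\bm x-\kappa\bm a}+\ip{\bm s}{\bm x-\bm a}.
\end{align*}
The last two terms are $\op(1+\|\bm a-\bm b\|)$, so $\|\bm a-\bm b\|=\op$. But for each of the two values of $\kappa$, we have $\|\bm a-\bm b\|^2\to\E(\kappa^{-1}S_{\kappa\tau,\kappa t}-S)^2\in(0,\infty]$ by \eqref{eq:nd}. This is a contradiction. \qed

\section{Fundamental Limits}\label{app:FL}

\subsection{Proof of Theorem \ref{thm:LB}}
Let $(\tau,t)$ solve \eqref{eq:sys}. We show that no $q>\tau$ solves \eqref{eq:root}.

We have $S=\varphi_\Lambda(Y_q-(q-\tau)H)$, where $\varphi_\lambda(y):=y-\prox_{f_\lambda}(y;t)$ is nondecreasing. Given $(Y_q,\Lambda)$, the residual $S$ is thus a nonincreasing function of $H$. By Chebyshev's association inequality, their conditional covariance is at most zero. Therefore
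\begin{equation}\label{eq:chain}
(1-\delta)\tau=\E[HS]\le\E[\bar H_qS]\le\sqrt{j(q)\,\E S^2}=\tau\sqrt{(1-\delta)\,k(\tau)\,j(q)} ,
\end{equation}
that is, $k(\tau)j(q)\ge1-\delta$. If $\sigma>0$, then $k(q)>k(\tau)$, so $k(q)j(q)>1-\delta$ as required.

\paragraph{The case $\sigma=0$.}
Here $k\equiv1$. If $j(q)=1-\delta$, then Cauchy--Schwarz is tight in \eqref{eq:chain}, so $S=\tau\bar H_q$. By \eqref{eq:tweedie} and continuity, for almost every value $(\lambda,\theta)$ of $(\Lambda,\Theta)$,
\[
\varphi_\lambda\big(\tfrac\tau q\,y+(1-\tfrac\tau q)\theta\big)=\tau q\,\ell'_{q,\lambda}(y)\qquad\text{for all }y .
\]
Two values of $\theta$ with the same $\lambda$ would make the monotone function $\varphi_\lambda$ periodic, hence constant. Then $\ell_{q,\lambda}$ would be affine, which is impossible for a density on $\R$. So $\Theta$ is a function of $\Lambda$. But then $\bar H_q=H$ and $j(q)=1$, a contradiction.

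\paragraph{Existence for $\sigma>0$.}
By \eqref{eq:tweedie}, $\bar H_\tau$ is pointwise continuous in $\tau$. Since $\E\bar H_\tau^4\le3$, the function $j$ is continuous. Also $\tau^2=(\E[\bar H_\tau Y_\tau])^2\le j(\tau)(\E\Theta^2+\tau^2)$ and $j\le1$, so $kj\to1$ as $\tau\to\infty$. Finally $kj=0$ at $\tau=\sigma/\sqrt{1-\delta}$. The intermediate value theorem gives a solution of \eqref{eq:root}. \qed

\subsection{Proof of Theorem \ref{thm:opt}}
Let $\tau:=\alpha_*/\sqrt\delta$ and $t:=k(\tau)\tau^2$. By \eqref{eq:root}, $0<t\le\tau^2$. Fix $\lambda$ and write $\ell=\ell_{\tau,\lambda}$, which is convex by hypothesis. Up to the additive constant $-\log\lambda$, the function $\psi_*(x/\lambda,\lambda)$ is
\begin{equation}\label{eq:sup}
f(x)=\sup_{d\in\R}\Big\{\ell(x+d)-\frac{d^2}{2t}\Big\}.
\end{equation}

\paragraph{Convexity.}
As a supremum of continuous convex functions, $f$ is closed and convex. It is coercive because $f\ge\ell$ and $e^{-\ell}$ is a log-concave density. The function $e^{y^2/(2\tau^2)-\ell(y)}$ is a mixture of exponentials, hence log-convex, so $\ell''\le1/\tau^2\le1/t$. The expression in braces is therefore concave in $d$. If $\sigma>0$ it is strongly concave, so $f$ is finite everywhere.

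\paragraph{The proximal map.}
Given $y$, let $\eta(y):=y-t\ell'(y)$. At $x=\eta(y)$, the value $d=t\ell'(y)$ is stationary in \eqref{eq:sup}, so it attains the supremum. Thus $f$ is finite at $\eta(y)$, and a convex minorant touches it there with slope $\ell'(y)$. It follows that $\Psi_*\in\mathcal C$ and $\ell'(y)\in\partial f(\eta(y))$. By \eqref{eq:prox}, $\prox_f(\cdot\,;t)=\eta$.

Hence $S=t\ell'_{\tau,\Lambda}(Y_\tau)=\tau k(\tau)\bar H_\tau$, and \eqref{eq:root} gives
\[
\E[HS]=\tau k(\tau)j(\tau)=(1-\delta)\tau,\qquad \E S^2=\tau^2k(\tau)^2j(\tau)=(1-\delta)\tau^2k(\tau).
\]
This is \eqref{eq:sys}. For $\sigma>0$, Theorem \ref{thm:PA} completes the proof.

\paragraph{The case $\sigma=0$.}
By Appendix \ref{app:zero}, it remains to check \eqref{eq:nd}. The functions $\eta$ and $\ell'$ are real-analytic and nondecreasing, so each is constant or injective. As $e^{-\ell}$ is a density, $\ell'$ is injective, and so $S\ne0$ almost surely. By \eqref{eq:prox}, the graph of $\partial f$ is $\{(\eta(y),\ell'(y)):y\in\R\}$, so each slope occurs at only one point.

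If $S_{\tau,t/2}=S$, then $2S/t\in\partial f(\eta(Y_\tau))$, so $\eta(Y_\tau+S)=\eta(Y_\tau)$. Then $\eta$ is constant for almost every $\lambda$. If $S_{\kappa\tau,\kappa t}=\kappa S$ with $\kappa\neq1$, then the slope $S/t$ occurs at both $\Theta+(\tau H-S)$ and $\Theta+\kappa(\tau H-S)$, so $S=\tau H$. In either case $S-\tau H$ is independent of $H$. This gives $\E[HS]=\tau$, contrary to \eqref{eq:sys}. \qed

\subsection{An example for Remark \ref{rem:roots}}\label{app:ex}
Let $\Lambda=1$ and let $B$ be uniform on $\{\pm1\}$. Comparing the conditional mean of $B$ with the estimate $\operatorname{sign}(Y_\tau)$ gives
\[
0<1-j(\tau)=\tau^{-2}\,\E\big(B-\E[B\mid Y_\tau]\big)^2\le4\tau^{-2}\,\Pp(H>1/\tau).
\]
So $j(1)<1$, while $j(\tau)\to1$ as $\tau\to0$. Choose $0<\delta<1-j(1)$, then $\tau_0<1$ with $j(\tau_0)>1-\delta$, and then $\sigma>0$ so small that $k(\tau_0)j(\tau_0)>1-\delta$. The continuous function $kj-(1-\delta)$ is negative near $0$, positive at $\tau_0$, negative at $1$, and positive for large $\tau$. Hence \eqref{eq:root0} has at least three solutions.

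\end{document}
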